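# Mini-batch algorithms with subgradient Barzilai–Borwein steps: convergence without safeguards and a sublinear worst-case rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimization; Mini batches; Barzilai–Borwein method; Variance reduction; Nonsmooth convex optimization

## Abstract

The mS2GD-BB method of Yang, Wang, Zang and Li computes its step size from a Barzilai–Borwein (BB) quotient in which subgradients replace gradients. It does not specify which subgradients to use. We ask how much this choice matters.

Consider a $\mu$-strongly convex objective with convex $L$-smooth losses and a finite convex regularizer, and put $\kappa=L/\mu\ge1$. Let the batch size be $b$, the maximal epoch length $m\ge4b\kappa$, and the initial step at most $b/(m\mu)$. We prove that the unmodified method converges almost surely for every choice of subgradients.

If the regularizer is $L_R$-Lipschitz and $m$ is at least of order $b\kappa\log(1/\epsilon)$, accuracy $\epsilon$ is reached with constant probability in $O\big((1+\kappa/b)L_R^2/(b^2\mu\epsilon)\big)$ epochs, plus terms polylogarithmic in $1/\epsilon$. The $1/\epsilon$ term disappears for least-norm subgradients. In high dimension, with initial step at most $1/(8m\mu)$, other choices can need $\Omega\big(L_R^2/(b^2\mu\epsilon)\big)$ epochs, so the leading term is tight when $\kappa=O(b)$. Even for the $\ell_1$ norm on $\mathbb R^d$ with $\operatorname{sign}(0)=0$, a constant-factor reduction of the gap can take $\Omega(\sqrt d)$ epochs. The linear rate originally claimed for the method therefore does not hold.

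## 1. Introduction

Many learning problems minimize an average of smooth losses plus a simple nonsmooth regularizer. Variance-reduced methods such as SVRG [1], Prox-SVRG [2] and the mini-batch method mS2GD [3] converge linearly on strongly convex problems, provided that their step size is chosen well. The BB quotient [4] offers a way around this tuning. It estimates an inverse curvature from two full gradients that these methods compute anyway.

Yang et al. [5] combined mS2GD with the BB quotient to obtain mS2GD-BB. Their method has an unusual feature: the quotient is formed from subgradients of the whole nonsmooth objective. Proximal steps land on kinks by design, and at a kink there are many subgradients. Moreover, a difference of subgradients need not shrink with the displacement, so the step size has no positive lower bound. Does it matter which subgradient is used, and how slow can a bad choice make the method?

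Other work on BB steps avoids this difficulty. Tan et al. [6] proved linear convergence of SVRG-BB for smooth objectives, using the two-sided bound $1/(mL)\le\eta_s\le1/(m\mu)$. Li et al. [7] refined this approach with averaging and adaptive epoch lengths, again for smooth objectives. Yu et al. [8] treated composite problems with a diagonal BB metric built from the smooth part only. Ou and Themelis [9] and Jin et al. [10] obtained guarantees for proximal BB methods by safeguarding the step.

For mS2GD-BB itself, the only guarantee we know is Theorem 1 of [5]. It asserts a linear rate close to $1/b$ per epoch when $m$ is large. Its proof inserts the upper bound $\eta_s\le b/(m\mu)$ into a term that requires a lower bound.

In this paper, we analyze the method as published. Under the assumptions and parameter conditions of Section 3.1, we prove that no choice of subgradients prevents convergence. We then give a high-accuracy bound, valid in probability for sufficiently long epochs, whose leading term is proportional to $\omega^2/(b^2\mu\epsilon)$. Here $\omega$ bounds the distance from the chosen subgradient to the one of least norm. High-dimensional examples with condition number one attain this order.

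Section 2 recalls the method. Section 3 states the results and discusses complexity. Section 4 presents the worst-case examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Algorithm

### 2.1. Problem statement

We consider

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{prox}_{\eta R}(z)$ is the minimizer of $\frac12\|w-z\|^2+\eta R(w)$.

### 2.2. mS2GD

For $I\subset\{1,\dots,n\}$ of size $b$, let $\Phi_I=\frac1b\sum_{i\in I}f_i$. An epoch of mS2GD starts from a reference point $w_0=\widetilde w_s$ and repeats

$$G_t=\nabla\Phi_{I_t}(w_t)-\nabla\Phi_{I_t}(\widetilde w_s)+\nabla F(\widetilde w_s),\qquad w_{t+1}=\operatorname{prox}_{\eta_sR}(w_t-\eta_sG_t).\tag{2}$$

The batches $I_t$ are independent and uniform among the sets of size $b$.

### 2.3. mS2GD with subgradient BB step size

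> **Algorithm 1** (mS2GD-BB [5]). Input: $m$, $b$, $\widetilde w_0$, $\eta_0$. For $s=0,1,2,\dots$:
>
> 1. Compute $\nabla F(\widetilde w_s)$ and choose $g_s\in\partial P(\widetilde w_s)$.
> 2. If $s>0$, set
> $$\eta_s=\frac bm\cdot\frac{\|\widetilde w_s-\widetilde w_{s-1}\|^2}{(\widetilde w_s-\widetilde w_{s-1})^T(g_s-g_{s-1})}.\tag{3}$$
> 3. Draw $t_s$ uniformly from $\{1,\dots,m\}$, perform $t_s$ steps of (2), and set $\widetilde w_{s+1}=w_{t_s}$.

If $\widetilde w_s=\widetilde w_{s-1}$, then (3) is undefined and we keep $\eta_s=\eta_{s-1}$. The choice of $g_s$ may be any measurable function of the history.

## 3. Analysis

### 3.1. Assumptions

**Assumption 1.** Each $f_i$ is convex with $L$-Lipschitz gradient, and $R:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 2.** $P$ is $\mu$-strongly convex, with minimizer $w_*$.

We take $L\ge\mu$, enlarging $L$ if necessary, and put $\kappa=L/\mu$. The parameters will satisfy

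$$m\ge4b\kappa,\qquad0<\eta_0\le\frac b{m\mu}.\tag{4}$$

Strong monotonicity of $\partial P$ then gives $0<\eta_s\le b/(m\mu)\le1/(4L)$ for all $s$. The next assumption is needed only for the rate.

**Assumption 3.** There is $D\ge0$ such that $\|\xi-\xi'\|\le D+L\|w-w'\|$ whenever $\xi\in\partial R(w)$ and $\xi'\in\partial R(w')$.

It holds with $D=2L_R$ if $R$ is $L_R$-Lipschitz. It holds with $D=2\lambda_1\sqrt d$ for the regularizer $\frac{\lambda_2}2\|w\|^2+\lambda_1\|w\|_1$ used in [5], if $\lambda_2\le L$.

We write $\Delta_s=P(\widetilde w_s)-P(w_*)$ and let $v_s$ be the element of least norm in $\partial P(\widetilde w_s)$. As in [3], $\alpha(b)=(n-b)/(b(n-1))\le1/b$, with $\alpha(n)=0$. Finally, let

$$\chi=1+6\alpha(b)\kappa.$$

### 3.2. Main results

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (4) hold. For every choice of subgradients, $\widetilde w_s\to w_*$ almost surely.*

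**Theorem 2.** *Suppose that Assumptions 1–3 and condition (4) hold, and that $\|g_s-v_s\|\le\omega$ for all $s$. For $0<\epsilon<\Delta_0$, let $\tau=\min\{s:\Delta_s\le\epsilon\}$ and*

$$\ell=\log\Big(1+\frac{\|v_0\|^2}{2\mu\epsilon}\Big),\qquad\Lambda=\log\Big(22m\Big(\kappa+\frac{D^2}{\mu\epsilon}\Big)\Big),$$

$$N_\epsilon=\frac{\chi\,\omega^2}{b^2\mu\epsilon}+\chi\ell\Lambda+\log\frac b{m\mu\eta_0}.$$

*There is an absolute constant $C$ such that, for every integer $K\ge1$,*

$$\Pr(\tau>K)\le\frac{CN_\epsilon}K+\frac{40\,b\kappa\ell}m.\tag{5}$$

The value $\omega=D$ is valid for every choice of subgradients. The following lower bound uses identical quadratic losses with $L=\mu$.

**Theorem 3.** *Let $\mu>0$, let $K,m\ge1$ and $1\le b\le n$ be integers, and let $0<\eta_0\le1/(8m\mu)$. Take $\theta\in\{1/m,\,1/(2K)\}$, and let $d$ be a multiple of $2K$ with*

$$d\ge\frac{16}\theta\max\Big\{61K,\ \frac1{m\mu\eta_0}\Big\}.\tag{6}$$

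*In each case below there are $c,\widetilde w_0\in\mathbb R^d$ such that, with $f_i(w)=\frac\mu2\|w-c\|^2$ for all $i$, the stated bounds hold for all $s\le K$. They hold surely if $\theta=1/m$, and with probability at least $1/2$ if $\theta=1/(2K)$.*

*(a) For $R(w)=\lambda\|w\|_1$ with any $\lambda>0$, and $g_s=\nabla F(\widetilde w_s)+\lambda\operatorname{sign}(\widetilde w_s)$ with $\operatorname{sign}(0)=0$,*

$$\Delta_s\ge\frac{\lambda^2d}{2\cdot24^3\,b^2\mu K^2}\ge\frac{\Delta_0}{24}.$$

*(b) For $R(w)=L_R\operatorname{dist}(w,\mathbb R^d_+)$ with any $L_R>0$, and a suitable choice of $g_s$ depending only on $\widetilde w_s$,*

$$\Delta_s\ge\frac{L_R^2}{24^3\,b^2\mu K}\ge\frac{\Delta_0}{24}.$$

**Proof.** Theorems 1–3 are proved in Appendix A. □

The idea behind the upper bounds is the following. An arbitrary subgradient can have a large component across a kink, but convexity controls its component along the direction of travel. The denominator of (3) can therefore be large only if the velocity of the iterates changes. Because $t_s$ is uniform, these changes are square-summable. Each epoch that fails to enlarge the step uses up part of this finite sum.

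### 3.3. Complexity analysis

Suppose that $m\ge320\,b\kappa\ell$. By (5), accuracy $\epsilon$ is reached in $O(N_\epsilon)$ epochs with probability at least $3/4$. Each epoch costs at most $n+2bm$ component gradients. The gap is a nonnegative supermartingale (Lemma 2), so after time $\tau$ it exceeds $\epsilon/q$ with probability at most $q$.

For an $L_R$-Lipschitz regularizer and arbitrary subgradients, the leading term of $N_\epsilon$ is

$$O\Big(\Big(1+\frac\kappa b\Big)\frac{L_R^2}{b^2\mu\epsilon}\Big).\tag{7}$$

By Theorem 3(b), this is the exact dimension-free order of the leading term when $\kappa=O(b)$. For every fixed $\kappa$, the exponent of $\epsilon$ is exact. It is the exponent of the subgradient method on strongly convex problems [11], although each epoch may contain arbitrarily many proximal steps.

For $g_s=v_s$ we have $\omega=0$, and $N_\epsilon$ is polylogarithmic in $1/\epsilon$. For the regularizer of [5], this choice costs $O(d)$ operations per epoch. On each zero coordinate, one soft-thresholds the partial derivative of $F$ at level $\lambda_1$.

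## 4. Worst-case examples

### 4.1. The instances

Both instances of Theorem 3 move along the same curve. Define

$$\beta=\frac\lambda{24\,b\mu K},\qquad c'_j=\beta\Big(\frac jd-1\Big),\qquad W_j(p)=\beta\Big(\frac jd-p\Big)_+\quad(1\le j\le d),\tag{8}$$

and start from $\widetilde w_0=W(0)$. As $p$ grows, the coordinates reach zero one after another and stay there.

In case (a), take $c=c'+(\lambda/\mu)\mathbf 1$.

In case (b), take $c=c'$, $M=d/(2K)$ and $\lambda=L_R/\sqrt M$. For $w\ge0$, let $\xi(w)$ equal $-\lambda$ on the $M$ zero coordinates of largest index, or on all zero coordinates if there are fewer. Let it vanish elsewhere. Then $\xi(w)$ is normal to $\mathbb R^d_+$ at $w$ and has norm at most $L_R$, so $\xi(w)\in\partial R(w)$. We use $g_s=\nabla F(\widetilde w_s)+\xi(\widetilde w_s)$.

Each coordinate reaches zero slowly, but its chosen subgradient then jumps by $\lambda$. The quotient (3) reads these jumps as a curvature of order $b\mu K$.

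### 4.2. Comparison with the claimed rate

Take $\eta_0=1/(8m\mu)$. In case (a), the gap stays above $\Delta_0/24$ for $K$ epochs surely in dimension $976Km$. In dimension $1952K^2$ it does so with probability at least $1/2$, for every $m$.

Since $K$ is arbitrary, no bound $\mathbb E\Delta_s\le A\rho^s\Delta_0$ can hold with $A$ and $\rho<1$ depending only on $L,\mu,n,b,m,\eta_0$. This disproves Theorem 1 of [5]. For example, with $b=4$ and large $m$ that theorem gives $\mathbb E\Delta_3\le\Delta_0/27$.

### 4.3. Comparison with least-norm subgradients

In case (b), keep this $\eta_0$, take $\theta=1/m$, and let $K\ge1$ be the largest integer below $L_R^2/(24^3b^2\mu\epsilon)$. Then $\tau>K$ surely.

Here $v_0=\mu\beta\mathbf 1$, so $\ell$ is bounded by an absolute constant. If $m/b$ exceeds a suitable absolute constant, Theorem 2 gives $\tau=O(K+\log(mK))$ with probability at least $3/4$. On the same instance with $g_s=v_s$, it gives $\tau=O(\log(mK))$. The slowdown is thus caused by the choice of subgradient.

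## 5. Conclusion

For finite convex regularizers and under condition (4), the subgradient BB step needs no safeguard to converge. Its speed depends on a choice that the method leaves unspecified. Under the conditions of Section 3.3, least-norm subgradients give polylogarithmically many epochs, while the dimension-free worst case is of order $1/\epsilon$.

Several points remain open. We do not know whether the factor $\chi$ or the last term of (5) is necessary. Our lower bounds use dimensions that grow with $K$, so they do not determine the rate in fixed dimension. For the $\ell_1$ norm, the lower bound has order $\epsilon^{-1/2}$ and the upper bound has order $\epsilon^{-1}$.

## Appendix A.

### A1. Technical results

In A1–A3, Assumptions 1 and 2 and condition (4) are in force. We first collect standard facts; see [12] for smooth convex functions, [3] for (ii) and [13] for (iii).

**Lemma 1.**

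*(i) Proximal maps are nonexpansive. If $f$ is convex with $L$-Lipschitz gradient and $0<\eta\le2/L$, then $w\mapsto w-\eta\nabla f(w)$ is nonexpansive, and*
$$\|\nabla f(u)-\nabla f(w)\|^2\le2L\big[f(u)-f(w)-\nabla f(w)^T(u-w)\big].$$

*(ii) For a uniform batch $I$ of size $b$ and vectors $z_i$,*
$$\mathbb E\Big\|\frac1b\sum_{i\in I}z_i-\frac1n\sum_{i=1}^nz_i\Big\|^2\le\frac{\alpha(b)}n\sum_{i=1}^n\|z_i\|^2.$$

*(iii) (Hardy's inequality.) For $z_t\ge0$, $\ \sum_{k=1}^m\big(\frac1k\sum_{t<k}z_t\big)^2\le4\sum_{t<m}z_t^2$.*

*(iv) Let $g\in\partial P(w)$, and let $v$ have least norm in $\partial P(w)$. Then $v^T(g-v)\ge0$, and hence $\|g\|^2\ge\|v\|^2+\|g-v\|^2$. Also $\|g\|^2\ge2\mu(P(w)-P(w_*))$ and $\|g\|\ge\mu\|w-w_*\|$.*

Let $\mathbb E_s$ denote expectation given the history up to the choice of $g_s$. Write $\alpha=\alpha(b)$ and

$$h_s=m\eta_s\le\frac b\mu,\qquad U_s=\frac{t_s}m,\qquad a_s=\|v_s\|^2,\qquad\Pi_s=\Delta_s-\mathbb E_s\Delta_{s+1}.$$

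The mean velocity in epoch $s$, and a measure of the change of velocity, are

$$\bar v_s=\frac{\widetilde w_s-\widetilde w_{s+1}}{t_s\eta_s},\qquad\delta_s=\|v_{s+1}-v_s\|+\|\bar v_s-v_s\|.$$

If $\bar v_s\ne0$, rule (3) reads

$$\frac{h_{s+1}}{h_s}=\frac{b\,U_s\|\bar v_s\|^2}{\bar v_s^T(g_s-g_{s+1})}.\tag{A.1}$$

Within an epoch we write $x=\widetilde w_s$ and $\eta=\eta_s$. We run (2) for all $m$ steps, so that $t_s$ is independent of $w_0,\dots,w_m$. Put

$$d_t=\frac{w_t-w_{t+1}}\eta,\qquad e_t=G_t-\nabla F(w_t),\qquad y_t=\nabla F(w_t)-\nabla F(w_{t+1}),\qquad\sigma^2=\frac1m\sum_{t<m}\mathbb E_s\|e_t\|^2.$$

Optimality of the proximal step gives $d_t-G_t\in\partial R(w_{t+1})$, and therefore

$$q_{t+1}:=d_t-y_t-e_t\in\partial P(w_{t+1}).$$

Let $B(u,w)=F(u)-F(w)-\nabla F(w)^T(u-w)\ge0$.

The next lemma gives descent however small the step is. It combines the one-step estimate of [2], the Bregman variance bound used in [14], and a comparison point on the segment to $w_*$ as in [15].

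**Lemma 2** (Descent). *We have $\sigma^2\le4\alpha L\Pi_s$ and $\Pi_s\ge\dfrac{\mu h_s}{2(1+\mu h_s)}\Delta_s\ge\dfrac{\mu h_s}{4b}\Delta_s$.*

**Proof.** For any $u$, smoothness of $F$ and convexity of $R$ give

$$P(w_{t+1})-P(u)+B(u,w_t)\le(d_t-e_t)^T(w_{t+1}-u)+\tfrac12L\eta^2\|d_t\|^2.$$

Also,

$$2\eta\,d_t^T(w_{t+1}-u)=\|w_t-u\|^2-\|w_{t+1}-u\|^2-\eta^2\|d_t\|^2.$$

The point $\hat w=\operatorname{prox}_{\eta R}(w_t-\eta\nabla F(w_t))$ does not depend on $I_t$, and $\|\hat w-w_{t+1}\|\le\eta\|e_t\|$. Thus $-\mathbb E_se_t^T(w_{t+1}-u)\le\eta\,\mathbb E_s\|e_t\|^2$. Using $L\eta\le1$ and averaging over $t$, we obtain

$$P(x)-P(u)+\frac1m\sum_{t<m}\mathbb E_sB(u,w_t)\le\Pi_s+\frac{\|x-u\|^2}{2h_s}+\eta\sigma^2.\tag{A.2}$$

Let $\bar B=\frac1m\sum_{t<m}\mathbb E_sB(x,w_t)$. Lemma 1(i) and (ii) give $\sigma^2\le2\alpha L\bar B$, so $\eta\sigma^2\le\bar B/2$. Taking $u=x$ in (A.2) yields $\bar B\le2\Pi_s$. Hence $\sigma^2\le4\alpha L\Pi_s$ and $\eta\sigma^2\le\Pi_s$.

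Now take $u=x+\vartheta(w_*-x)$ with $\vartheta=\mu h_s/(1+\mu h_s)$. Strong convexity gives

$$P(x)-P(u)\ge\vartheta\Delta_s+\frac\mu2\vartheta(1-\vartheta)\|x-w_*\|^2=\vartheta\Delta_s+\frac{\|x-u\|^2}{2h_s}.$$

So (A.2) gives $\vartheta\Delta_s\le2\Pi_s$. Finally, $1+\mu h_s\le2b$. □

The norm of the least subgradient is nonincreasing along subgradient flows [16] and proximal gradient steps [17]. We need a stochastic version that also measures the change of the vector.

**Lemma 3** (Change of velocity). $\ \mathbb E_s\delta_s^2\le15\,\big(a_s-\mathbb E_sa_{s+1}+12\alpha L\Pi_s\big)$.

**Proof.** Convexity of $R$ and Lemma 1(i) give

$$P(w_t)-P(w_{t+1})\ge\eta\,q_{t+1}^Td_t+B(w_t,w_{t+1})\ge\eta\,q_{t+1}^Td_t+2\eta\|y_t\|^2.$$

Sum over $t<m$ and use $P(w_0)-P(w_m)\le\eta\sum_tv_s^Td_t$. This gives

$$\sum_{t<m}\big[(q_{t+1}-v_s)^Td_t+2\|y_t\|^2\big]\le0.$$

We have the identity

$$2(q_{t+1}-v_s)^Td_t=\|q_{t+1}\|^2-a_s+\|d_t-v_s\|^2-\|y_t+e_t\|^2.$$

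Since $\|y_t+e_t\|^2\le2\|y_t\|^2+2\|e_t\|^2$, it follows that

$$\frac1m\sum_{t<m}\big[\|q_{t+1}\|^2+\|d_t-v_s\|^2+2\|y_t\|^2\big]\le a_s+\frac2m\sum_{t<m}\|e_t\|^2.$$

The index $j=t_s-1$ is uniform and independent of the inner iterates, and $q_{j+1}\in\partial P(\widetilde w_{s+1})$. Lemma 1(iv) therefore gives

$$\mathbb E_s\big[\|q_{j+1}-v_{s+1}\|^2+\|d_j-v_s\|^2+2\|y_j\|^2+\|e_j\|^2\big]\le\Gamma:=a_s-\mathbb E_sa_{s+1}+3\sigma^2.$$

Write

$$v_{s+1}-v_s=(v_{s+1}-q_{j+1})+(d_j-v_s)-y_j-e_j.$$

The Cauchy–Schwarz inequality gives $\mathbb E_s\|v_{s+1}-v_s\|^2\le\frac72\Gamma$.

Since $\bar v_s=t_s^{-1}\sum_{t<t_s}d_t$, Hardy's inequality gives

$$\mathbb E_s\|\bar v_s-v_s\|^2\le4\,\mathbb E_s\|d_j-v_s\|^2\le4\Gamma.$$

Thus $\mathbb E_s\delta_s^2\le15\Gamma$, and Lemma 2 bounds $\sigma^2$. □

**Lemma 4** (Total change). *If $\phi\ge0$ is concave, nondecreasing and differentiable on $[0,\infty)$, then*

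$$\mathbb E\sum_{s\ge0}\phi'(a_s)\,\delta_s^2\le15\chi\,\phi(a_0).$$

**Proof.** Concavity gives $\phi'(a_s)(a_s-\mathbb E_sa_{s+1})\le\phi(a_s)-\mathbb E_s\phi(a_{s+1})$. Since $a_s\ge2\mu\Delta_s$ and $\Pi_s\ge0$, it also gives

$$2\mu\,\phi'(a_s)\Pi_s\le2\mu\,\phi'(2\mu\Delta_s)\Pi_s\le\phi(2\mu\Delta_s)-\mathbb E_s\phi(2\mu\Delta_{s+1}).$$

Put $\Psi_s=\phi(a_s)+6\alpha\kappa\,\phi(2\mu\Delta_s)\ge0$. Lemma 3 yields

$$\mathbb E_s\Psi_{s+1}+\tfrac1{15}\phi'(a_s)\,\mathbb E_s\delta_s^2\le\Psi_s.$$

Sum over $s$ and use $\Psi_0\le\chi\phi(a_0)$. □

**Lemma 5** (The BB denominator). *Let $\omega_s=\|g_s-v_s\|$. For $s\ge1$,*

$$\bar v_s^T(g_s-g_{s+1})\le\big(\|\bar v_s\|+\omega_s+\omega_{s+1}\big)\delta_s+\big(\|\bar v_{s-1}\|+\omega_s\big)\delta_{s-1}.$$

**Proof.** With $\zeta_s=g_s-v_s$, the left side equals

$$\bar v_s^T(v_s-v_{s+1})-\bar v_s^T\zeta_{s+1}+(\bar v_s-\bar v_{s-1})^T\zeta_s+\bar v_{s-1}^T\zeta_s.$$

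The first term is at most $\|\bar v_s\|\delta_s$.

By Lemma 1(iv), $v_{s+1}^T\zeta_{s+1}\ge0$. So the second term is at most $(v_{s+1}-\bar v_s)^T\zeta_{s+1}\le\omega_{s+1}\delta_s$.

The third term is at most $\omega_s(\delta_s+\delta_{s-1})$, because $\|\bar v_s-v_s\|\le\delta_s$ and $\|v_s-\bar v_{s-1}\|\le\delta_{s-1}$.

Monotonicity of $\partial P$ between $\widetilde w_{s-1}$ and $\widetilde w_s$ gives $\bar v_{s-1}^Tg_s\le\bar v_{s-1}^Tv_{s-1}$. So the fourth term is at most $\bar v_{s-1}^T(v_{s-1}-v_s)\le\|\bar v_{s-1}\|\delta_{s-1}$. □

Sampling noise may bring an epoch back very close to its starting point, which can make the next step tiny. Let $\gamma=\|w_1-x\|$; this does not depend on the batches. Call $t\in\{1,\dots,m\}$ a *return time* if $\|w_t-x\|<\gamma/8$.

**Lemma 6** (Returns are rare). *Given the history, $t_s$ is a return time with probability at most $5L\eta_s$. If it is not a return time, then*

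$$\|\widetilde w_{s+1}-\widetilde w_s\|\ge\tfrac1{10}\,\eta_s\mu\,\|\widetilde w_s-w_*\|.$$

**Proof.** Let $w'_j$ be generated by (2) from $w'_0=x$ with any sequence of batches. We first show that

$$\|w'_j-x\|\ge\gamma/4\qquad\text{for }1\le j\le1/(5\eta L).\tag{A.3}$$

Let $z_0=x$ and $z_{i+1}=\operatorname{prox}_{\eta R}(z_i-\eta\nabla F(x))$, so that $z_1=w_1$. This is a proximal point sequence for $Q(w)=\nabla F(x)^Tw+R(w)$. Such sequences are self-contracted [18], as we now verify.

For $i<j$ we have $Q(z_j)\le Q(z_{i+1})$ and $(z_i-z_{i+1})/\eta\in\partial Q(z_{i+1})$. Hence $(z_i-z_{i+1})^T(z_j-z_{i+1})\le0$, which gives $\|z_{i+1}-z_j\|\le\|z_i-z_j\|$. With $r=\|z_j-x\|$, we get $\|z_i-x\|\le2r$ for all $i\le j$. In particular, $\gamma\le2r$.

For $i<j$, the errors $E_i=\|w'_i-z_i\|$ satisfy

$$E_{i+1}\le E_i+\eta L\|w'_i-x\|\le(1+\eta L)E_i+2\eta Lr.$$

Thus $E_j\le2r(e^{1/5}-1)\le r/2$, and (A.3) follows.

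For each batch, the map $w_t\mapsto w_{t+1}$ is nonexpansive by Lemma 1(i). Suppose that $t$ is a return time, and generate $w'_j$ with the batches $I_t,I_{t+1},\dots$. Then $\|w_{t+j}-w'_j\|<\gamma/8$. By (A.3), $t+j$ is not a return time for $1\le j\le1/(5\eta L)$.

By (A.3) again, the first return time exceeds $1/(5\eta L)$. So every realization of the batches has at most $5\eta Lm$ return times. Since $t_s$ is uniform and independent of the batches, the first claim follows.

Finally, $e_0=0$, so $\eta q_1=(x-\eta\nabla F(x))-(w_1-\eta\nabla F(w_1))$ has norm at most $\gamma$. By Lemma 1(iv) and $\eta\mu\le1/4$,

$$\|x-w_*\|\le\gamma+\frac\gamma{\eta\mu}\le\frac{5\gamma}{4\eta\mu}.$$

This proves the second claim. □

### A2. Proof of Theorem 1

By Lemma 2, $\Delta_s$ is a nonnegative supermartingale and $\mathbb E\sum_sh_s\Delta_s<\infty$. By Lemma 4 with $\phi(a)=a$, we have $\mathbb E\sum_s\delta_s^2<\infty$. So, almost surely, $\Delta_s$ converges, $h_s\Delta_s\to0$ and $\delta_s\to0$.

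Consider such a sample path and suppose that $\lim\Delta_s>0$. Then $h_s\to0$. The iterates are bounded by strong convexity. Since $P$ is finite and convex, its subgradients are bounded on bounded sets. Hence $v_s$, $\bar v_s$ and $\omega_s$ are bounded.

By Lemma 5, the positive denominator in (A.1) tends to zero. On the other hand, $U_s\ge1/m$ and

$$\liminf\|\bar v_s\|^2=\liminf a_s\ge2\mu\lim\Delta_s>0.$$

Therefore $h_{s+1}/h_s\to\infty$, which contradicts $h_s\to0$. Thus $\Delta_s\to0$, and strong convexity gives $\widetilde w_s\to w_*$. □

### A3. Proof of Theorem 2

**Step 1: sums up to time $\tau$.** For $s<\tau$ we have $a_s>2\mu\epsilon$. Apply Lemma 4 with

$$\phi(a)=\log\Big(1+\frac a{2\mu\epsilon}\Big)\qquad\text{and with}\qquad\phi(a)=\frac1{2\mu\epsilon}-\frac1{a+2\mu\epsilon}.$$

This gives

$$\mathbb E\sum_{s<\tau}\frac{\delta_s^2}{a_s}\le30\chi\ell,\qquad\mathbb E\sum_{s<\tau}\frac{\delta_s^2}{a_s^2}\le\frac{30\chi}{\mu\epsilon}.\tag{A.4}$$

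For $s<\tau$, put $X_s=(\|v_s\|+\omega)\delta_s/(ba_s)$, and let $X_{-1}=0$. By (A.4),

$$\mathbb E\sum_{s<\tau}X_s^2\le\frac{60\chi}{b^2}\Big(\ell+\frac{\omega^2}{\mu\epsilon}\Big).\tag{A.5}$$

Call an epoch $s<\tau$ *regular* if $s\ge1$, $\delta_s\le\|v_s\|/2$ and $\delta_{s-1}\le\|v_{s-1}\|/2$. The number $Z$ of irregular epochs before $\tau$ is at most $1+8\sum_{s<\tau}\delta_s^2/a_s$. Hence

$$\mathbb EZ\le1+240\chi\ell.\tag{A.6}$$

**Step 2: returns.** Let $\psi(\Delta)=\log(1+\Delta/\epsilon)$. On $\{s<\tau\}$, concavity and Lemma 2 give

$$\psi(\Delta_s)-\mathbb E_s\psi(\Delta_{s+1})\ge\frac{\Pi_s}{\Delta_s+\epsilon}\ge\frac{\mu h_s}{8b}.$$

Thus $\mathbb E\sum_{s<\tau}\mu h_s\le8b\,\psi(\Delta_0)\le8b\ell$. Let $\nu$ be the first epoch in which $t_s$ is a return time. By Lemma 6,

$$\Pr(\nu<\tau)\le\frac{5L}m\,\mathbb E\sum_{s<\tau}h_s\le\frac{40\,b\kappa\ell}m.\tag{A.7}$$

**Step 3: any epoch without a return.** Let $s<\min\{\tau,\nu\}$ and $r=\|\widetilde w_s-w_*\|$. Subgradients of $P$ at points $w,w'$ differ by at most $D+2L\|w-w'\|$. Hence $\epsilon<\Delta_s\le Dr+2Lr^2$, and so $1/r\le\max\{2D/\epsilon,\,2\sqrt{L/\epsilon}\}$. It follows that

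$$\frac D{\mu r}\le2\Big(\kappa+\frac{D^2}{\mu\epsilon}\Big).$$

By (3) and Lemma 6,

$$\frac{h_s}{h_{s+1}}\le\frac{h_s}b\Big(2L+\frac D{\|\widetilde w_{s+1}-\widetilde w_s\|}\Big)\le2\kappa+\frac{10mD}{b\mu r}\le e^\Lambda.\tag{A.8}$$

**Step 4: regular epochs.** If $s$ is regular, then

$$\tfrac12\|v_s\|\le\|\bar v_s\|\le\tfrac32\|v_s\|,\qquad\|\bar v_{s-1}\|\le\tfrac32\|v_{s-1}\|,\qquad a_{s-1}\le4a_s.$$

By Lemma 5, the denominator in (A.1) is at most

$$2b(a_sX_s+a_{s-1}X_{s-1})\le8ba_s(X_s+X_{s-1}).$$

Therefore $h_{s+1}/h_s\ge U_s/\big(32(X_s+X_{s-1})\big)$.

We use the inequality $\log y\le-2+e^3y^2/2$, valid for all $y>0$. Together with (A.8), it shows that for every $s<\min\{\tau,\nu\}$,

$$\log\frac{h_{s+1}}{h_s}\ge2+\log U_s-C_1(X_s^2+X_{s-1}^2)-(\Lambda+2)\,\mathbf 1\{s\text{ is irregular}\},\tag{A.9}$$

where $C_1=32^2e^3$.

**Step 5: summation.** Let $N=\min\{\tau,\nu+1,K\}\ge1$. The event $\{N>s\}$ is determined before $t_s$ is drawn, and

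$$\mathbb E_s\log U_s=\frac1m\log\frac{m!}{m^m}\ge-1.$$

Hence $\mathbb E\sum_{s<N}\log U_s\ge-\mathbb EN$.

Sum (A.9) over $0\le s\le N-2$, and use $h_{N-1}\le b/\mu$ and $\log U_{N-1}\le0$. This gives

$$2(N-1)+\sum_{s<N}\log U_s\le\log\frac b{m\mu\eta_0}+2C_1\sum_{s<\tau}X_s^2+(\Lambda+2)Z.$$

Take expectations and apply (A.5) and (A.6). Since $\ell\ge\log2$ and $\Lambda\ge1$, we obtain $\mathbb EN\le CN_\epsilon$ for an absolute constant $C$.

If $\tau>K$ and $\nu\ge\tau$, then $N=K$. Markov's inequality and (A.7) now give (5). □

### A4. Proof of Theorem 3

We use the instances of Section 4.1. The losses are identical, so $G_t=\nabla F(w_t)$. Note that $\mu\beta\le\lambda$, and that $\mu\beta\sqrt d\le L_R$ in case (b).

**Step 1: the trajectory.** Let $0\le p\le1$ and $\eta\mu\le1$. Put

$$z=(1-\eta\mu)W(p)+\eta\mu c',\qquad1-p'=(1-\eta\mu)(1-p).$$

By (8), the positive part of $z$ is $W(p')$, and $z_j\ge-\eta\mu\beta$ for all $j$.

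In case (a), the gradient step from $W(p)$ gives $z+\eta\lambda\mathbf 1$. Soft thresholding at level $\eta\lambda$ returns $W(p')$.

In case (b), the gradient step gives $z$, whose distance from $\mathbb R^d_+$ is at most $\eta\mu\beta\sqrt d\le\eta L_R$. The proximal step is then the projection, which again returns $W(p')$.

Write $H_s=m\mu\eta_s$. As long as $H_s\le1$, we therefore have $\widetilde w_s=W(p_s)$, where

$$p_0=0,\qquad p_{s+1}-p_s=(1-p_s)\big(1-(1-\eta_s\mu)^{t_s}\big)\le H_s.\tag{A.10}$$

**Step 2: the BB quotient.** Suppose that $p_{s+1}\le1/2$ and $J:=d(p_{s+1}-p_s)\ge4$. Let $u=\widetilde w_{s+1}-\widetilde w_s$. Every coordinate moves by at most $\beta J/d$, and those with $j>d/2$ move by exactly this amount. Thus

$$\frac{\beta^2J^2}{2d}\le\|u\|^2\le\frac{\beta^2J^2}d.$$

The coordinates that become zero in this epoch are those with $p_sd<j\le p_{s+1}d$. Their number $k$ satisfies $|k-J|<1$, and for them $u_j=-\beta(j-p_sd)/d$.

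The chosen subgradient of $R$ drops by $\lambda$ on all these coordinates in case (a). In case (b), it drops by $\lambda$ on the $\min\{k,M\}$ of largest index. Any other change occurs at a coordinate with $u_j=0$. Hence

$$u^T(g_{s+1}-g_s)=\mu\|u\|^2+\frac{\lambda\beta}dS,$$

where $S$ is the sum of $j-p_sd$ over the coordinates with a drop.

The $k$ numbers $j-p_sd$ are at most $J$ and have mean at least $(k-1)/2$. With $M=d/(2K)$ in both cases, and using $J\ge4$, we get

$$\tfrac3{16}J\min\{J,M\}\le\tfrac12(k-1)\min\{k,M\}\le S\le kJ\le\tfrac54J^2.$$

Since $\lambda/\beta=24b\mu K$, this gives

$$4bK\min\Big\{1,\frac MJ\Big\}\le\frac{u^T(g_{s+1}-g_s)}{\mu\|u\|^2}\le1+60bK.$$

By (A.10), $J/M\le2KH_s$. Rule (3) therefore yields

$$\frac1{61K}\le H_{s+1}\le\max\Big\{\frac1{4K},\frac{H_s}2\Big\}.\tag{A.11}$$

**Step 3: induction.** Consider the event that $U_s\ge\theta$ for all $s<K$. It is certain for $\theta=1/m$. For $\theta=1/(2K)$, it has probability at least $1/2$ by a union bound. We work on this event.

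Let $s<K$, and suppose that (A.11) holds for all earlier epochs. Since $H_0\le1/8$, for $i\le s$ we have

$$\min\Big\{H_0,\frac1{61K}\Big\}\le H_i\le\max\Big\{\frac1{4K},2^{-i}H_0\Big\}\le\frac14.$$

By (A.10), $p_{s+1}\le\frac14+2H_0\le\frac12$. Moreover, (A.10) and (6) give

$$J\ge\frac d2\big(1-e^{-U_sH_s}\big)\ge\frac{d\,\theta H_s}4\ge4.$$

So Step 2 applies, and (A.11) holds for epoch $s$. By induction, $p_s\le1/2$ for all $s\le K$.

**Step 4: the gap.** In both cases $0\in\partial P(0)$, so $w_*=0$. For $w\ge0$,

$$P(w)-P(0)=\frac\mu2\|w-c'\|^2-\frac\mu2\|c'\|^2\ge\frac\mu2\|w\|^2.$$

Since $W(0)-c'=\beta\mathbf 1$, we have $\Delta_0\le\mu\beta^2d/2$. For $s\le K$,

$$\Delta_s\ge\frac\mu2\|W(1/2)\|^2=\frac{\mu\beta^2}2\sum_{i=1}^{d/2}\frac{i^2}{d^2}\ge\frac{\mu\beta^2d}{48}=\frac{\lambda^2d}{2\cdot24^3\,b^2\mu K^2}\ge\frac{\Delta_0}{24}.$$

This proves (a). In case (b), substitute $\lambda^2d=2KL_R^2$. □
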